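# The Complexity of Stochastic Motion Planning for a Mobile Robot with Range Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to navigate a noisy robot with a range sensor on a known two-dimensional occupancy grid. The robot is fixed. Its motion noise may be any small positive constant, and its sensor may be noiseless or may return noisy continuous LIDAR ranges. We prove that optimal planning is PSPACE-hard even when the initial position is known exactly. It is also PSPACE-hard to tell whether a deadline can be met with probability near one or only with probability near zero. For an initial belief with $k$ modes on a map of $n$ cells, the optimal expected cost is NP-hard to approximate within $n^{1/27}$, and cannot be approximated within $k^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. These two bounds hold on hallway maps, where following the shortest path of each mode in turn achieves the ratio $O(k\log^2 n)$. The proofs use small differences in hallway length, which noisy odometry cannot detect, to make the map perform a computation hidden from the robot.

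## I. Introduction

A point robot on a planar grid is among the simplest settings for motion planning. Sun, Schlotfeldt, Pappas and Kumar [1] distinguish three classes of planning problems, and on a grid the first two are easy. Deterministic motion calls for a shortest path. Noisy motion with a known state gives a Markov decision process, which is solvable in polynomial time. In the third class the robot must infer its state from range measurements.

For this class, the authors of [1] adapt a general solver for Partially Observable Markov Decision Processes (POMDPs). It achieves higher success rates than shortest-path replanning, but it can need two minutes for one action on their robot. They name efficiency as a main direction for further work.

This raises a basic question: does navigation need a general POMDP solver, or can its geometry be exploited? The hardness of general POMDPs does not answer it, because those reductions design their own transition and observation tables. A mobile robot has the same noise everywhere, sees the walls next to it, and can drive back the way it came. All that an adversary can design is a static floor plan.

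**Contributions:** We show that a floor plan is enough. We use a lattice motion model, with measurement and cost models that cover those of [1].

- With a known initial position, optimal planning is PSPACE-hard. So is any nontrivial additive approximation of the best success rate under a deadline (Theorem 1). Planar navigation is therefore as hard as general finite-horizon POMDP planning.
- With $k$ initial modes, the expected cost is hard to approximate within a polynomial factor. On hallway maps the best achievable ratio is linear in $k$, up to $k^{\epsilon}$ and logarithmic factors (Theorem 2). The matching policy is close to the shortest-path baseline of [1].
- The same lower bounds on approximation hold for active localization. With exact odometry, that problem has an $O(\log^3 n)$ approximation [2]. Any constant amount of odometry noise rules out such a guarantee.

## II. Related Work

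In the AI literature, Papadimitriou and Tsitsiklis [3] prove that finite-horizon POMDP planning is PSPACE-complete, and Lusena et al. [4] prove inapproximability. Both use unrestricted models. Lim et al. [5] and Kong and Indelman [6] give guarantees for tree search with continuous measurements, but these do not give running time polynomial in the horizon.

In the robotics literature, Natarajan [7] and Canny and Reif [8] prove PSPACE-hardness and NEXPTIME-hardness, respectively, for compliant motion with bounded uncertainty. Their constructions are three-dimensional. In the plane, Donald [9] and Lazanas and Latombe [10] identify tractable cases. Planar hardness is known when the obstacles are uncertain [11], and for swarms that share one control signal [12]. Such a swarm resembles the hypotheses of a sensorless robot, but a range sensor would detect the obstacle contacts on which those constructions rely.

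The closest work concerns localization with exact odometry. Dudek et al. [13] prove NP-hardness and give a strategy with ratio $k-1$. Koenig et al. [2] obtain the ratio $O(\log^3 n)$ for worst-case travel on grids, and a conditional $\Omega(\log^{2-\epsilon}n)$ lower bound. We know of no earlier polynomial-factor lower bound in this setting. Nor do we know of a PSPACE-hardness result for one fixed noisy robot with a known start on a known planar map.

Several of our tools are borrowed. Condon [14] shows how a verifier with a small private memory can check a long game. Our algebraic test is a square span program [15], with its two queries packed into one as in [16]. Detecting additive tampering by an encoding is the idea of [17]. Lemma 2 is the Mineka coupling [18], and the "shadow" simulations resemble generic group arguments [19]. The new ingredient is the realization of these tools by a static planar map.

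## III. Problem Formulation

A map is a rectangle of $n$ cells of $\mathbb Z^2$, each free or occupied. Cells outside it are occupied. The state of the robot is a free cell.

### A. Motion Model

The actions are four compass moves and *stop*. Fix a rational $\eta\in(0,1/8]$. A move attempts the commanded unit step with probability $1-3\eta$. With probability $\eta$ each, it stalls, veers $90^\circ$ left, or veers $90^\circ$ right. An attempt to enter an occupied cell is a *collision* and leaves the robot in place. A stop also leaves it in place.

### B. Measurement Model

Fix an integer $r\ge1$. The *view* from a cell is the set of free cells reachable from it in at most $r$ steps, in coordinates relative to that cell. After each action the robot receives a fresh measurement whose law depends only on the current view. The measurement space is arbitrary. We assume that two views have different laws whenever they disagree about which of the four adjacent cells are free.

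This covers a noiseless proximity sensor. It also covers the continuous beam model of [1], [20], with fixed beams that include the four compass directions and have a finite range of at least one cell. For large enough $r$ the view determines the nominal ranges, and the mean of each beam increases strictly with its nominal range.

### C. Cost Model

Stopping at the goal costs $0$ and ends the task. A collision, or a stop elsewhere, costs a rational constant $c_0\ge1$. Every other step costs $1$. The choice $c_0=5$ gives the penalties of [1], and $c_0=1$ makes cost equal to time.

**Problem (Stochastic Motion Planning).** *Given a map, a goal cell and an initial belief, minimize the expected total cost over randomized policies that depend on past actions, measurements and costs. The optimal value is denoted by $J^*$.*

The *robot* consists of $\eta$, $r$, $c_0$ and the measurement laws. It is fixed throughout, and implied constants may depend on it. We write
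$$\kappa=\frac{1+2\eta(c_0-1)}{1-3\eta}$$
for the expected cost per cell of driving along a hallway one cell wide.

## IV. Background

### A. Games Against a Coin

A *game* is a Boolean circuit $\Gamma$ whose input bits are set in order. Each position is designated in advance as a fair *coin* or as a *choice* of a player who sees the earlier bits. The player wins if $\Gamma$ accepts.

We use Shamir's theorem [21] in its public-coin form with perfect completeness. For every language in PSPACE, an input of length $\nu$ can be converted in polynomial time into a game with the following property. If the input is in the language, the player can always win. Otherwise no strategy wins with probability above $2^{-\nu}$.

### B. Linear Tests

Acceptance by a circuit can be checked from one integer inner product. Appendix A proves the version we need.

**Lemma 1.** *Let $\Gamma$ be a circuit of sufficiently large size $\sigma$, and let $p\ge\sigma^3$ be prime. There are $d=O(\sigma)$, $\ell=O(\sigma\log p)$ and, for each $\xi\in\mathbb F_p$, a vector $\mathbf a(\xi)\in\{0,\dots,p^3-1\}^\ell$ and a set $A_\xi\subseteq\mathbb Z$ that meets $[0,p)$, with the following properties.*

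1. *Every accepted input of $\Gamma$ extends to some $\mathbf x\in\{0,1\}^\ell$ such that $\langle\mathbf a(\xi),\mathbf x\rangle\in A_\xi$ for all $\xi$.*
2. *Let $y\in\mathbb Z$ and $\mathbf x\in\mathbb Z^\ell$ with $\|\mathbf x\|_1\le p$. Unless the leading coordinates of $\mathbf x$ reduce modulo $p$ to an accepted input, $y+\langle\mathbf a(\xi),\mathbf x\rangle\in A_\xi$ holds for at most $6d$ values of $\xi$.*

*The vectors, and membership in the sets, are computable in time polynomial in $p$.*

### C. Distinct Differences

For $1\le j\le Q$, put $\varphi_Q(j)=j+2Qj^2$. A nonzero difference $\varphi_Q(j)-\varphi_Q(j')$ determines both $j$ and $j'$. Indeed, its residue modulo $2Q$ gives $j-j'$, and the rest gives $j^2-j'^2$. This is the *Sidon property*.

## V. Lane Maps

Both reductions use one family of maps. The robot travels through many parallel lanes, and the index of its lane acts as an integer register that it cannot read.

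### A. Geometry

Let $\tau=(4,-4)$, and let the *height* of a cell be the sum of its coordinates. A lane map has *rows* $0,\dots,S$. Row $s$ is either a *gallery*, with width $w_s=0$, or a *yard*, with width $w_s=w$. Here $w>4r$ is a multiple of $4$.

For a length parameter $g$, set $O_0=0$ and $O_s=O_{s-1}+(w_{s-1}+3g,\,g)$. For each $i\in\mathbb Z$, row $s$ has an *entry port* $O_s+i\tau$ and an *exit port* $O_s+(w_s,0)+i\tau$.

- A gallery joins port $i$ to port $i+1$ by four steps south and four steps east.
- A yard consists of all cells whose height lies between the heights of its entry and exit ports, inclusive.

*Stage* $s$ connects row $s-1$ to row $s$. It is specified by a strictly increasing partial function $f_s$ on $\mathbb Z$. For $i$ in its domain, call $\delta=f_s(i)-i$ the *shift*. An *open lane*, one cell wide, leaves exit port $i$ and runs
$$2g\text{ steps east},\qquad g-4\delta\text{ steps north},\qquad g+4\delta\text{ steps east}.$$
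It ends at entry port $f_s(i)$.

Each open lane has a positive integer *label*, equal to $1$ unless stated otherwise. The label is written as that many pockets, two cells deep, on the north side of the first run at distances $g,g+2,g+4,\dots$. Every port that faces the stage and has no open lane receives a horizontal *dead end* of length $g/2$. All remaining cells are occupied.

Let $D$ bound $w$, the labels and the absolute shifts. We take $g\ge1000(D+r)$ to be a multiple of $20$. Since $f_s$ is increasing, the lanes are nested staircases: each run of a later lane lies at least four cells south or east of the corresponding run of an earlier lane. Dead ends and pockets avoid the heights of the northward runs. Hence distinct lanes do not touch outside the rows.

Each reduction has a horizon $T$. We cut the map off at port indices $\pm CT$, where the constant $C$ is large enough that the cut cannot be sensed within $T+1$ steps. In both reductions this gives $n=\Theta(T^2)$, and lower bounds may be proved on the uncut map.

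### B. Probes and the Nominal Graph

The robot makes a *probe* when, coming from a row, it gets $g/4$ steps into a lane or dead end. The probe ends when the robot is next in a row. It is a *traversal* if that row is a different one. In $T$ steps there are at most $4T/g$ probes.

The *nominal graph* is the graph of free cells, with edges marked by compass directions, after the last two runs of every open lane are given length $g$. The lane from port $i$ still ends at port $f_s(i)$. Motion, views and costs are defined on this graph by following marked edges.

In the nominal graph, open lanes of a stage with equal labels are identical, whatever their shifts. Appendix B shows that for large $g$ the robot cannot tell the map from its nominal graph.

## VI. Complexity Results

### A. Known Initial State

**Theorem 1.** *There is an absolute constant $\alpha>0$ such that the following holds for every robot. Given a map, a goal, a known initial cell and a number $B$, it is PSPACE-hard to distinguish between two cases:*

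1. *$J^*<B$, and some policy finishes at cost at most $B$ with probability at least $1-n^{-\alpha}$;*
2. *$J^*>B$, and every policy finishes at cost at most $B$ with probability at most $n^{-\alpha}$.*

To construct the map, take a game $\Gamma$ of size $\sigma\ge\nu$ and a prime $p\in[\sigma^{10},2\sigma^{10}]$, and apply Lemma 1. Coordinates of $\mathbf x$ beyond the inputs of $\Gamma$ are treated as further choices. Identify $\mathbb F_p$ with $F=\{-\frac{p-1}2,\dots,\frac{p-1}2\}$.

A *record* is a triple $q=(\theta,R,\rho)\in F\times\{0,\dots,p^4-1\}\times F$. It holds a secret key, a running sum and a random offset. Number the $Q=p^6$ records lexicographically, and give the $j$th one the code $c(q)=p\,\varphi_Q(j)$. Put $Z=10pQ^3$, so that $0<c(q)<Z/2$. For a *zone* $\zeta\in F$, define the port index
$$[\zeta;q]=\zeta Z+c(q).$$

The rows, and the stages that leave them, are listed below. The key comes first, then the entries for $t=1,\dots,\ell$, and then the test. A rule applies only when its output is a record.

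| Purpose | Row | Next stage |
|---|---|---|
| Key | yard | $\theta\mapsto[0;\theta,0,0]$ for $\theta\in F$ |
| Choice $t$ | gallery | $[\zeta;\theta,R,0]\mapsto[\zeta;\theta,R+\zeta a_t(\theta),0]$ for $\zeta\in\{0,1\}$ |
| Coin $t$, first half | yard | $[\zeta;\theta,R,0]+\rho\mapsto[\zeta;\theta,R,\rho]$ for $\rho\in F$, with label $p+\rho$ |
| Coin $t$, second half | gallery | $[\rho;\theta,R,\rho]\mapsto[\rho;\theta,R+(\rho\bmod2)a_t(\theta),0]$ |
| Test | gallery | identity on the ports $[\zeta;\theta,R,0]$ with $R\in A_\theta$ |

Every rule preserves lexicographic order, so every stage is strictly increasing. For the first half of a coin, this uses that the ports $[\zeta;q]$ are distinct multiples of $p$. There are $S\le2\ell+2$ stages. Set
$$w=4\lfloor p/64\rfloor,\quad D=pZ,\quad g=D^4,\quad B=\kappa\big(4S+\tfrac1{10}\big)g,\quad T=\kappa\big(4S+\tfrac15\big)g.$$
The robot starts at entry port $0$ of row $0$. The last row is a gallery with the goal at port $-D$. The map has size $p^{O(1)}$, with an absolute exponent, and is computable in polynomial time.

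Drift in the first yard selects a key that the robot does not know. Drift in later yards supplies coins that it can read but hardly bias. Its position accumulates $\langle\mathbf a(\theta),\mathbf x\rangle$, and the last stage tests whether it has won the game. Appendix C gives the proof.

### B. Multimodal Initial Belief

A free cell is a *hallway cell* if it has exactly two free neighbors and they are opposite. Other free cells are *nodes*. In a *hallway instance*, no free cell has four free neighbors and no two nodes are adjacent. Moreover, the goal and the $k$ cells in the support of the initial belief, called *modes*, are nodes of one connected component.

**Theorem 2.** *For every robot, the following statements hold on hallway instances.*

1. *It is NP-hard to approximate $J^*$ within a factor $n^{1/27}$.*
2. *For each $\epsilon>0$, no randomized polynomial-time algorithm approximates $J^*$ within a factor $k^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when $n\le k^{27}$.*
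3. *A polynomial-time policy has expected cost $O(k\log^2n)\,J^*$.*

To construct the map, take a circuit $\Gamma$ of size $\sigma$ whose satisfiability is in question. Apply Lemma 1 with a prime $p\in[\sigma^b,2\sigma^b]$, where $b>3$ is a constant. Mode $j$ receives a key $\xi_j$:

- for statement 1, take $k=p^2$ and $\xi_j=j\bmod p$;
- for statement 2, take $k=p$ and independent uniform keys.

Set
$$W=p^4,\quad Z=20kW,\quad G=2(\ell+1)Z,\quad m_j=G\varphi_k(j).$$
There are three rows, all galleries. The initial belief is uniform on the ports $m_1,\dots,m_k$ of row $0$. The goal is port $0$ of row $2$.

For $1\le t\le\ell$, *block* $(j,t)$ consists of the ports $i$ with $|i-m_j-tZ|\le4jW$. On this block, $f_1(i)=i+a_t(\xi_j)$. The function $f_1$ is undefined on the next $a_t(\xi_j)$ ports after the block, and is the identity elsewhere. The function $f_2$ is the identity on the ports $m_j+R$ with $|R|<W$ and $R\in A_{\xi_j}$, and is undefined elsewhere. Finally, set
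$$D=p^3,\quad g=1000p^{12},\quad K=\Big\lfloor\frac{p}{100d\log^2p}\Big\rfloor,\quad T=\frac{Kg}4.$$
Stage 2 has an open lane because $A_\xi$ meets $[0,p)$. The result is a hallway instance with $m_k=O(\ell g)$ and $n=O(p^{26})$.

A satisfying assignment describes one short route that works for every mode. Without one, the robot can rule out only a few modes per probe on average. Appendix D gives the proof.

### C. Consequences

*Completeness.* Suppose $c_0=1$, the deadline is polynomial, and the sensor has finitely many outputs with rational probabilities. Maximizing the success rate is then a finite-horizon POMDP, and its decision version is in PSPACE [3]. By Theorem 1 it is PSPACE-complete.

*Online planners.* If measurements can be sampled efficiently, a planner that uses polynomial time per action can be simulated for $T$ steps. No such planner can always come within $0.9$ of the best success rate unless $\mathrm{PSPACE}=\mathrm{BPP}$. Nor can it attain the ratios in statements 1 and 2 of Theorem 2 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, by Appendix D and Markov's inequality, it would finish within $T$ steps with probability $1-o(1)$ on satisfiable instances, against at most $1/3$ on the others.

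*Discounting.* Both theorems hold for every discount factor $\gamma\in[1-1/n,1]$. The hardness proofs bound only the cost truncated at $T=O(\sqrt n)$, which discounting lowers by $O(T^2/n)=O(1)$. In statement 3, discounting lowers the length of a shortest path by at most a constant factor.

## VII. Conclusion

Planarity, a known map, reversible motion and a fixed range sensor do not remove the worst-case difficulty of planning under partial observability. An efficient planner with a strong guarantee must use a further assumption, such as frequent distinctive landmarks.

Our results concern lattice motion with a known heading, and collisions that are penalized but not fatal. We have not proved them for the continuous unicycle dynamics of [1]. The maps are polynomially large, with exponents that we have not optimized. It also remains open how well the expected cost can be approximated when the initial state is known.

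## Appendix A: The Linear Test

*Proof of Lemma 1.* Write $\Gamma$ with NAND gates and give each wire a variable, inputs first. List the following affine forms $\lambda_1,\dots,\lambda_d$:

- each wire variable;
- $x+x'+2x''-2$ for each gate with inputs $x,x'$ and output $x''$;
- $2x_{\rm out}-2$;
- the constants $0$ and $1$.

All these forms lie in $\{0,1\}$ modulo $p$ exactly when the variables reduce to an accepting computation.

By interpolation there are polynomials $V_0,V_1,\dots$ over $\mathbb F_p$, of degree below $d$, such that $V_{\mathbf x}=V_0+\sum_tx_tV_t$ satisfies $V_{\mathbf x}(i)=\lambda_i(\mathbf x)$ for $1\le i\le d$. Let $\Pi(\xi)=\prod_{i=1}^d(\xi-i)$.

Set $H_t=0$ for the wire variables. For each $0\le e<d$ and $0\le h<\log_2p$, add one variable with $V_t=0$ and $H_t=2^h\xi^e$. Write $H_{\mathbf x}=\sum_tx_tH_t$. Using representatives in $[0,p)$, define
$$a_t(\xi)=V_t(\xi)+p^2H_t(\xi),$$
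$$A_\xi=\big\{R:\ (V_0(\xi)+R)(V_0(\xi)+R-1)\equiv\Pi(\xi)\lfloor R/p^2\rfloor \pmod p\big\}.$$
The residue of $-V_0(\xi)$ lies in $A_\xi\cap[0,p)$.

For an accepting computation, $\Pi$ divides $V_{\mathbf x}(V_{\mathbf x}-1)$. Choose the added bits so that $H_{\mathbf x}$ is the quotient. Since $\ell<p$, the integer $\sum_t x_tV_t(\xi)$ lies in $[0,p^2)$. This gives property 1.

For property 2, let $R=y+\langle\mathbf a(\xi),\mathbf x\rangle$. Since $|\sum_tx_tV_t(\xi)|<p^2$, we have
$$\lfloor R/p^2\rfloor\equiv H_{\mathbf x}(\xi)+\lfloor y/p^2\rfloor+e \pmod p$$
for some $e\in\{-1,0,1\}$. So $R\in A_\xi$ makes $\xi$ a root of one of the three polynomials
$$(V_{\mathbf x}+y)(V_{\mathbf x}+y-1)-\Pi\cdot\big(H_{\mathbf x}+\lfloor y/p^2\rfloor+e\big).$$
If one of them is zero, then $\lambda_i(\mathbf x)+y\in\{0,1\}$ modulo $p$ for all $i$. The two constant forms force $y\equiv0$, and so $\mathbf x$ encodes an accepting computation. Otherwise each has fewer than $2d$ roots. ∎

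## Appendix B: What the Robot Can and Cannot Do

We first show that shifts and drift are hidden from the robot. We then show that it can nevertheless drive reliably.

**Lemma 2.** *Suppose two robots receive the same, possibly adaptive, commands for $N$ moves. Suppose that throughout, either both are in hallway cells parallel to a unit vector $v$, or both have four free neighbors and $v=(1,-1)$. For any integer $\delta$, their moves can be coupled step by step, with equal costs, so that their displacements differ by $\delta v$ except with probability $O(|\delta|/\sqrt N)$.*

*Proof.* Every move command has two collision-free outcomes $o$ and $o+v$, each of probability at least $\eta$. In a hallway they are a stall and a step along the hallway. In open space they are the commanded step and one of the veers.

Assign the pair of outcomes $(o,o+v)$ with probability $\eta$, the pair $(o+v,o)$ with probability $\eta$, and equal outcomes otherwise. In units of $v$, the difference of the displacements is a lazy symmetric random walk. Once it reaches $\delta$, use equal outcomes only. By the reflection principle, the probability that it has not reached $\delta$ after $N$ moves is $O(|\delta|/\sqrt N)$. ∎

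**Lemma 3.** *Let $T\ge g$. The runs of any policy from a port, on a lane map and on its nominal graph, can be coupled so that their actions, measurements, costs and probes agree for $T$ steps, except with probability $O(TD/g^{3/2})$.*

*Proof.* Outside the altered hallways, keep the two robots in the same cell. Inside one, keep them at the same distance from one of its ends, called the *anchor*. The anchor is initially the end at which they entered.

When this distance reaches $3g/5$, apply Lemma 2 to the next $g/20$ moves, so as to equalize their distances from the other end. That end becomes the anchor. The required offset is at most $4D$, so this fails with probability $O(D/\sqrt g)$.

Both versions of the hallway have length within $g/50$ of $g$. During the change of anchor, both robots therefore see only a straight hallway. Afterwards they are closer than $3g/5$ to the new anchor. Their views thus always agree, and we give them the same measurements and the same policy randomness. At most $20T/g+1$ changes of anchor begin within $T$ steps, and a union bound completes the proof. ∎

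**Lemma 4.** *Suppose the robot starts or arrives in a yard at entry port $i$. If its next probe is through an exit port, call that port $i+Y$. Otherwise leave $Y$ undefined. Given the past, two copies of the run can be coupled so that, except with probability $\epsilon_w=O(w^{-1/2})$, they have the same observed history until that probe, and either $Y'=Y+1$ or both are undefined.*

*Proof.* Run the copies together until they first reach the middle height of the yard. For the next $w/4$ moves they see only open space. Use Lemma 2 to separate them by $\tau$. The yard, together with the first $g/4+r$ cells of its lanes and dead ends, is invariant under $\tau$. The copies can therefore continue in parallel until the probe. ∎

**Lemma 5.** *The robot can perform the following tasks.*

1. *Suppose it is at a node with at most three free neighbors, all of them hallway cells. It can take a chosen exit and reach the next node, at distance $h$, in $O(h+\log n)$ moves and at cost $O(h\log^2n)$, with probability $1-n^{-20}$.*
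2. *On starting or arriving in a yard, it can enter a lane or dead end with $|Y|\le8w$, using $32w$ moves, with probability $1-e^{-\Omega(w)}$.*
3. *From a gallery, or after task 2, it can drive forward through an open lane and read its label at cost $4\kappa g+O((D+\sqrt g)\log^3n)$, with probability $1-n^{-10}$.*

*Proof.* 1) There are finitely many views. For each pair with different adjacent cells, fix an event on which their laws differ. By Hoeffding's inequality, the frequencies of these events over $O(\log n)$ stops identify the free neighbors with error at most $n^{-30}$. Call a move followed by this test *careful*.

Command the desired exit, unless both cells to its sides are free. In that case the node is a T-junction, and we command either side direction instead. In both cases the desired exit is taken with probability at least $\eta$. The test also identifies the outcome, since the robot is at the node, in the only possible horizontal hallway, or in the only possible vertical one.

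After a wrong exit, command the way back until the node is reached, and try again. After the right exit, command forward until the next node. In a hallway cell, such a command either advances the robot or leaves it in place. A Chernoff bound gives the claim.

2) Command east $32w$ times. Once the robot is two cells beyond an exit port, it stays in that lane. The expected gain in height per move is at least $1-4\eta\ge1/2$, except at cells of the far wall whose east side is blocked. There it is at least $-1/2$.

Let $v$ be the number of moves made from such cells. By Azuma's inequality, the total gain is at least $8w-v$ with probability $1-e^{-\Omega(w)}$. If the robot has not entered a lane, the gain is at most $w+2$, so $v\ge6w$.

From any such cell, at most three south-east pairs of steps and two steps east lead into a lane. This has probability at least $\eta^8$. Considering visits at least eight moves apart, failure has probability $e^{-\Omega(w)}$. Finally, $32w$ moves change the port index by at most $8w$.

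3) Each hallway between consecutive nodes of the lane has length either at most $4$ or within $50D$ of $g$. This remains true of what is left of the first hallway after task 2. Exactly four hallways are long, and $O(\log n)$ careful moves recognize a long one.

In a long hallway, issue $\lfloor(g-50D-C\sqrt g\log n)/(1-3\eta)\rfloor$ forward commands without stopping, for a large constant $C$. By Hoeffding's inequality, with probability $1-n^{-20}$ they cost at most $\kappa g+O(\sqrt g\log n)$ and leave the robot $O(D+\sqrt g\log n)$ cells short of the next node. Cover the rest, and count the pockets, with careful moves. ∎

Rare failures do not affect expected costs. If a plan has not finished at cost $Cn^3$, alternate uniformly random moves with stops. This is a lazy random walk on the free component, with expected hitting time $O(n^2)$. A failure probability of $n^{-5}$ therefore adds only $o(1)$ to the expected cost.

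## Appendix C: Proof of Theorem 1

Throughout, $S=O(\sigma\log p)=o(p^{1/9})$ and $\epsilon_w=O(p^{-1/2})$. We assume that $\nu$ is sufficiently large.

**Lemma 6.** *If the player can always win, then case 1 holds.*

*Proof.* The robot drives as in Lemma 5. Since $8w<p/2$, every yard crossing has offset in $F$. The first offset is the key $\theta$.

The robot keeps track of its zone, which is initially $0$. It changes zone by moving a multiple of $Z$ ports along a gallery.

- At a choice, it moves to zone $x_t$, as prescribed by a winning strategy or by Lemma 1.1.
- At a coin, it reads $\rho$ from the label, sets $x_t=\rho\bmod2$, and moves to zone $\rho$.

The running sum stays below $\ell p^3<p^4$. At the test it equals $\langle\mathbf a(\theta),\mathbf x\rangle\in A_\theta$. Thus every lane taken is open. In the last gallery the robot moves toward lower indices, stopping at each port.

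With probability $1-n^{-5}$, the total cost is at most
$$4\kappa Sg+O\big(S(D+\sqrt g)\log^3n\big)=4\kappa Sg+o(g).$$
This is below $B$ by $\Omega(g)$, which proves both claims. ∎

Call a run *direct* if it reaches the last row with exactly $S$ probes. These are necessarily forward traversals.

**Lemma 7.** *In the nominal graph, every policy has probability at most $n^{-10}$ of finishing at cost at most $T$ by a run that is not direct.*

*Proof.* Fix a compass direction $e$. Sum the quantity
$$\kappa\,\langle\text{displacement},e\rangle-\text{cost}$$
over the steps taken from hallway cells. By the definition of $\kappa$, this sum is a supermartingale with bounded increments.

A run of cost at most $T$ has at most $T+1$ steps. Apply Azuma's inequality to all four directions and all time intervals in this range. With probability $1-n^{-10}$, every passage through $h$ consecutive hallway cells costs at least $\kappa h-O(\sqrt T\log n)$.

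A traversal contains four such passages of total length $4g-O(D)$. Any further probe contains one of length $g/4-O(1)$, during a disjoint time interval. A run that finishes and is not direct therefore costs at least
$$\kappa\big(4S+\tfrac14\big)g-O\big(S(D+\sqrt T\log n)\big)>T.\qquad∎$$

**Lemma 8.** *If no strategy wins with probability above $2^{-\nu}$, then under every policy the nominal run is direct with probability at most $2^{-\nu}+(\ell+6d)\epsilon_w$.*

*Proof.* We compare the run with a *shadow* run of the same policy, in which every forward probe finds a nominal open lane. The shadow halts when it probes backward, returns from a probe to the same row, or reaches the last row.

Let $Y_s$ be the index of the exit port probed in row $s$, minus the index of the entry port. For $s\ge1$, let $\rho_s\in F$ be the residue of $Y_s$ modulo $p$ if row $s$ is a yard, and let $\rho_s=0$ otherwise. The shadow lane has label $p+\rho_s$ after a yard with $s\ge1$, and label $1$ otherwise.

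Call $(Y_0,\dots,Y_{S-1})$ *valid* if all its entries are defined and the indices
$$i_1=Y_0,\qquad i_{s+1}=f_s(i_s)+Y_s$$
satisfy $i_s\in\operatorname{dom}f_s$ for all $s\le S$. Every value of $f_s$ is a multiple of $p$, so the shadow labels are the true ones whenever the lane is open. The nominal and shadow runs can thus be coupled to agree until the shadow halts or a dead end is probed. It suffices to bound the probability that the shadow sequence is valid.

*The key is hidden.* Write $Y_+=(Y_1,\dots,Y_{S-1})$. The shadow is invariant under translation by one port. By Lemma 4, the laws of $(Y_0,Y_+)$ and $(Y_0+1,Y_+)$ are within $\epsilon_w$ in total variation. Hence, for every integer-valued function $h$,
$$\Pr[Y_0=h(Y_+)]=\Pr[Y_0\le h(Y_+)]-\Pr[Y_0+1\le h(Y_+)]\le\epsilon_w.\tag{1}$$

*The coins are nearly fair.* Define bits from $Y_+$ as follows. If row $s$ is the yard of coin $t$, let $x_t=Y_s\bmod2$. If it is the gallery of choice $t$, let $x_t=1$ when $\sum_{j=1}^s(Y_j-\rho_j)=Z$, and $x_t=0$ otherwise.

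These bits are determined in order. By Lemma 4, each coin takes each value with conditional probability at most $(1+\epsilon_w)/2$. Backward induction on the game gives
$$\Pr[\mathbf x\text{ is defined and }\Gamma\text{ accepts its leading bits}]\le2^{-\nu}+\ell\epsilon_w.\tag{2}$$

*Few keys survive a lost game.* Fix a fully defined $Y_+$ for which $\Gamma$ rejects. We claim that at most $6d$ values of $Y_0$ make the sequence valid. In a valid sequence, for $1\le s<S$, we have $f_s(i_s)=[\zeta;q]$ and $i_{s+1}=[\zeta';q']+\rho_s$ for some zones and records. Therefore
$$Y_s-\rho_s\equiv c(q')-c(q)\pmod Z.$$
Since $|c(q')-c(q)|<Z/2$, the left side determines $c(q')-c(q)$. There are two cases.

- Suppose this difference is nonzero for some $s$, and take the first such $s$. By the Sidon property it determines $q$. No earlier row or stage has changed the key, so the first entry of $q$ is $Y_0$. At most one value of $Y_0$ is possible.
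- Suppose it is zero for every $s$. Then the zone on leaving row $s$ is $\sum_{j\le s}(Y_j-\rho_j)/Z$, and $Y_s\equiv\rho_s\pmod2$ because $Z$ is even. The sum at the test is therefore $\langle\mathbf a(Y_0),\mathbf x\rangle$. By Lemma 1.2, it lies in $A_{Y_0}$ for at most $6d$ keys.

Applying (1) to each of these at most $6d$ candidates, and adding (2), proves the lemma. ∎

*Proof of Theorem 1.* Lemma 6 handles inputs in the language. For other inputs, Lemmas 3, 7 and 8 show that every policy finishes at cost at most $T$ with probability at most
$$O(SD/\sqrt g)+n^{-10}+2^{-\nu}+(\ell+6d)\epsilon_w\le p^{-1/4}.$$
This is at most $n^{-\alpha}$ for an absolute $\alpha>0$. Moreover, $J^*\ge(1-p^{-1/4})T>B$, because $Sp^{-1/4}\to0$. ∎

## Appendix D: Proof of Theorem 2

**Lemma 9.** *If $\Gamma$ is satisfiable, then $J^*=O(\ell g\log^2n)$ for every choice of keys.*

*Proof.* Take $\mathbf x$ from Lemma 1.1. For each $t$ with $x_t=1$, the robot makes a loop. It moves $tZ$ ports forward in row $0$, crosses to row $1$, moves $tZ$ ports back, and returns to row $0$.

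Suppose it begins the loop at port $m_j+R$ with $0\le R<W-p^3$. It then goes up through block $(j,t)$ and comes down through an unshifted lane, which adds $a_t(\xi_j)$ to $R$. Since $\ell<p$, the bound on $R$ holds before every loop.

After all loops, $R=\langle\mathbf a(\xi_j),\mathbf x\rangle\in A_{\xi_j}$. The robot crosses both stages and walks toward lower indices until it reaches the goal. These instructions do not depend on $j$. The route has length $O(\ell g)$, and Lemma 5.1 gives the bound. ∎

For the converse, run a policy for $T$ steps from port $0$ of row $0$ in a *shadow* map. In this map $f_1$ is the identity and $f_2$ is nowhere defined. The *script* of the run lists its at most $K$ probes. For each probe it records the stage, the direction, the port index $y$, and whether it was a traversal.

Mode $j$ *follows* a script if each probe, made in the nominal graph at port $m_j+y+R_j$, finds an open lane in stage 1 or a dead end in stage 2. Here $R_j$ is the sum of the signed shifts of its earlier traversals, so $|R_j|\le Kp^3<W$. The nominal run from mode $j$ can be coupled with the shadow run so that their observed histories agree whenever $j$ follows the script. In that event the robot does not reach row $2$.

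**Lemma 10.** *Suppose $\Gamma$ is unsatisfiable. With the deterministic keys, every script is followed by at least $3k/4$ modes. With random keys, the same holds with probability $1-o(1)$.*

*Proof.* Fix a script. Call $j$ *exceptional* if, for the index $y$ of some probe, either
$$|m_j+y-m_{j'}|<G/2\quad\text{for some }j'\ne j,$$
or
$$\big|\,|y-tZ|-4jW\big|<2W\quad\text{for some }t.$$
For a given $y$, the first condition determines the multiple $m_{j'}-m_j$ of $G$. By the Sidon property it holds for at most one $j$. The second also holds for at most one $j$, because at most one $t$ satisfies $|y-tZ|<(4k+2)W$. So there are at most $2K$ exceptional modes.

For any other mode $j$, each probed port avoids the blocks, missing lanes and test lanes of all other modes. It is also more than $W$ from the ends of the blocks of $j$. Every stage 1 probe therefore finds an open lane. Its shift is $a_t(\xi_j)$ if $|y-tZ|<4jW$ for some $t$, and zero otherwise.

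For each probe, this condition is a threshold on $j$. The thresholds divide $\{1,\dots,k\}$ into at most $K+1$ intervals. Within an interval $I$, at each probe, all nonexceptional modes that have followed so far satisfy
$$R_j=\langle\mathbf a(\xi_j),\mathbf x\rangle$$
for one common integer vector $\mathbf x$ with $\|\mathbf x\|_1\le K$.

By Lemma 1.2, a stage 2 probe is open for at most $6d$ key values in $I$. Hence there is a set $E_I\subseteq\mathbb F_p$ with $|E_I|\le6dK$ such that every nonexceptional $j\in I$ with $\xi_j\notin E_I$ follows the script. The exceptional modes, the intervals and the sets $E_I$ depend on the script but not on the keys.

With the deterministic keys, the number of modes that fail to follow is at most
$$2K+\sum_I6dK\Big(\frac{|I|}p+1\Big)\le2K+12dKp\le\frac k4.$$

With random keys, the events $\xi_j\in E_I$ are independent and have probability at most $0.06$. By Hoeffding's inequality, more than $k/5$ of them occur with probability at most $e^{-k/50}$. Since $|y|\le T$, there are $e^{O(K\log p)}=e^{o(k)}$ scripts. A union bound, together with $2K+k/5\le k/4$, completes the proof. ∎

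*Proof of Theorem 2.* Suppose $\Gamma$ is unsatisfiable and the conclusion of Lemma 10 holds. The initial mode is independent of the shadow run. By Lemmas 3 and 10, every policy finishes within $T$ steps with probability at most
$$\tfrac14+O(KD/\sqrt g)\le\tfrac13.$$
Thus $J^*=\Omega(Kg)$. Compared with Lemma 9, the gap is
$$\Omega\Big(\frac{K}{\ell\log^2n}\Big)=\Omega\Big(\frac p{\sigma^2\log^5p}\Big),$$
which exceeds $p^{1-3/b}$ for large $\sigma$.

For statement 1, take $b=90$. The gap $p^{29/30}$ exceeds $n^{1/27}=O(p^{26/27})$. For statement 2, take $b>3/\epsilon$. Then $k=p$, the gap exceeds $k^{1-\epsilon}$, and $n\le k^{27}$.

For statement 3, let $L_j$ be the distance from mode $j$ to the goal, ordered so that $L_1\le\dots\le L_k$. Every policy pays at least $L_j$ when the true mode is $j$.

The robot first stops once, which handles $L_j=0$. For $j=1,2,\dots$, it then follows a shortest path of mode $j$, one hallway at a time, using Lemma 5.1. It abandons the attempt in any of three cases:

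- a required exit is absent;
- a hallway of predicted length $h$ is not completed in $C(h+\log n)$ forward moves;
- the final stop does not end the task.

It then retraces its route to the initial node. With probability $1-n^{-5}$, all these operations succeed, attempt $j$ costs $O(L_j\log^2n)$ including the return, and the attempt for the true mode finishes. If the true mode is $j$, the total cost is
$$O\Big(\sum_{i\le j}L_i\log^2n\Big)=O(kL_j\log^2n).$$
Averaging over the initial belief proves statement 3. ∎

The lower bounds extend to localization, where the robot must announce its current cell correctly with probability at least $2/3$. Add a pocket on the east side of the goal. If $\Gamma$ is satisfiable, the robot of Lemma 9 recognizes this pocket and is localized. Otherwise, the modes that follow a script share one observed history but occupy different lanes or gallery cells. An announcement is then correct for at most one of them. Localization within $T$ steps therefore succeeds with probability at most $1/4+1/k+o(1)$, which gives the same gaps.

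## References

[1] K. Sun, B. Schlotfeldt, G. Pappas, and V. Kumar, "Stochastic motion planning under partial observability for mobile robots with continuous range measurements," arXiv:2011.11836, 2020.

[2] S. Koenig, J. S. B. Mitchell, A. Mudgal, and C. Tovey, "A near-tight approximation algorithm for the robot localization problem," *SIAM J. Comput.*, 2009.

[3] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, 1987.

[4] C. Lusena, J. Goldsmith, and M. Mundhenk, "Nonapproximability results for partially observable Markov decision processes," *J. Artif. Intell. Res.*, 2001.

[5] M. H. Lim, T. J. Becker, M. J. Kochenderfer, C. J. Tomlin, and Z. N. Sunberg, "Optimality guarantees for particle belief approximation of POMDPs," *J. Artif. Intell. Res.*, 2023.

[6] D. Kong and V. Indelman, "Finite-time analysis of MCTS in continuous POMDP planning," arXiv:2605.07703, 2026.

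[7] B. K. Natarajan, "The complexity of fine motion planning," *Int. J. Robot. Res.*, 1988.

[8] J. Canny and J. Reif, "New lower bound techniques for robot motion planning problems," *FOCS*, 1987.

[9] B. R. Donald, "The complexity of planar compliant motion planning under uncertainty," *Algorithmica*, 1990.

[10] A. Lazanas and J.-C. Latombe, "Landmark-based robot navigation," *Algorithmica*, 1995.

[11] L. Shimanuki and B. Axelrod, "Hardness of motion planning with obstacle uncertainty in two dimensions," *Int. J. Robot. Res.*, 2021.

[12] A. T. Becker, E. D. Demaine, S. P. Fekete, J. Lonsford, and R. Morris-Wright, "Particle computation: Complexity, algorithms, and logic," arXiv:1712.01197, 2017.

[13] G. Dudek, K. Romanik, and S. Whitesides, "Localizing a robot with minimum travel," *SIAM J. Comput.*, 1998.

[14] A. Condon, "Space-bounded probabilistic game automata," *J. ACM*, 1991.

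[15] G. Danezis, C. Fournet, J. Groth, and M. Kohlweiss, "Square span programs with applications to succinct NIZK arguments," *ASIACRYPT*, 2014.

[16] N. Bitansky, A. Chiesa, Y. Ishai, R. Ostrovsky, and O. Paneth, "Succinct non-interactive arguments via linear interactive proofs," *TCC*, 2013.

[17] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," *EUROCRYPT*, 2008.

[18] T. Lindvall, *Lectures on the Coupling Method*. Wiley, 1992.

[19] V. Shoup, "Lower bounds for discrete logarithms and related problems," *EUROCRYPT*, 1997.

[20] S. Thrun, W. Burgard, and D. Fox, *Probabilistic Robotics*. MIT Press, 2005.

[21] A. Shamir, "IP = PSPACE," *J. ACM*, 1992.
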